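# Value-Function Certificates as Finite Abstractions: One per Streett Pair, and No Fewer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value functions of suitable rewards are Streett supermartingales, so they can certify almost-sure ω-regular properties on infinite state spaces. The established alternative is to model check a finite abstraction. We ask whether value functions prove anything that finite abstractions cannot, and give an exact answer. On general state spaces, a specification has a value-function certificate if and only if it follows from ω-regular properties of finitely many finite MDP abstractions. The number of abstractions needed in the worst case is exactly the Streett index of the specification, however large the abstractions may be. A partition of the state space suffices exactly for recurrence properties. In particular, the existence of a value-function certificate does not depend on the automaton, and provability by one finite abstraction is not closed under conjunction.

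## 1 Introduction

Two methods dominate the verification of stochastic systems with infinitely many states. One replaces the system by a finite Markov decision process (MDP) that can reproduce its behaviour, and model checks that MDP. The other exhibits a supermartingale certificate. For ω-regular properties, the certificate consists of one Streett supermartingale for each acceptance pair of a deterministic automaton [4,10].

Abate, Contro, Giacobbe, Martínez-Suñé and Roy [2] recently showed that these supermartingales can be obtained by policy evaluation. They give two reward designs whose value functions are certificates on arbitrary state spaces. Value functions have a feature that general supermartingales lack: they are bounded. A bounded function can be rounded to finitely many levels, so one may suspect that such a certificate is a finite abstraction in disguise.

We therefore ask: *what do value functions prove that finite abstractions do not?* The answer is governed by the Streett index, the least number of pairs in a deterministic Streett automaton for the specification.

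**Equivalence.** A specification of index $k$ has a value-function certificate if and only if $k$ finite abstractions jointly prove it, and further abstractions never help (Theorem 1). The second design of [2] then succeeds for every automaton, discount factor and reward ratio. Whatever the first design certifies is provable with one finite partition (Theorem 2).

**Separation.** Partitions match value functions only for recurrence properties (Theorem 3). For every specification of index $k\ge2$, some countable system has a value-function certificate but no proof by $k-1$ finite abstractions (Theorem 4). This holds even if an abstraction is only required to reproduce the distribution of traces.

Theorem 4 is the main technical result. It has no analogue for transition systems, where the product of two finite abstractions proves everything that either of them proves.

## 2 ω-Regular Verification with Value Functions and Abstractions

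We fix a policy and work with the Markov chain that it induces. Any memory of the policy is part of the state.

**Definition 1 (System).** A *system* $\mathcal M$ is a time-homogeneous Markov chain $(S_t)_{t\ge0}$ on a standard Borel space $S$, with a given initial distribution and a measurable labelling $L:S\to\Sigma$ into a finite alphabet. Its *trace* is $L(S_0)L(S_1)\cdots$. We write $\mathcal F_t=\sigma(S_0,\dots,S_t)$.

**Definition 2 (Streett automaton and index).** A *deterministic Streett automaton* (DSA) $\mathcal A$ has a finite state set $Q$, an initial state $q_0$, a transition function $\delta:Q\times\Sigma\to Q$, and finitely many pairs $(A,B)$ of subsets of $Q$. It accepts a word if, for every pair, the run visits $A$ finitely often or $B$ infinitely often. Its language is $\mathcal L(\mathcal A)$.

The *index* $\operatorname{ind}(\varphi)$ of an ω-regular $\varphi\subseteq\Sigma^\omega$ is the least $k\ge1$ such that a DSA with $k$ pairs recognises $\varphi$. We call $\varphi$ a *recurrence property* if a single pair of the form $(Q\setminus B,B)$ suffices.

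We assume $A\cap B=\emptyset$, since replacing $A$ by $A\setminus B$ preserves the language. The *product* is the Markov chain $X_t=(S_t,Q_t)$, where $Q_0=q_0$ and $Q_{t+1}=\delta(Q_t,L(S_t))$. We identify $A$ with $S\times A$, and write $Pf(x)=\mathbb E_x[f(X_1)]$.

For measurable $Y$, let $\mathrm{Abs}(Y)$ be the set of states from which the product almost surely stays in $Y$ forever. This set is absorbing. An *invariant* is a measurable absorbing set that contains $X_0$ almost surely.

**Definition 3 (Streett supermartingale [4,10]).** A *Streett supermartingale* for $(A,B)$ is a measurable function $W:I\to[0,\infty)$ on an invariant $I$ such that, for some $\varepsilon>0$,
$$PW\le W-\varepsilon\ \text{ on } I\cap A,\qquad PW\le W\ \text{ on } I\setminus(A\cup B).$$

**Definition 4 (Reward designs [2]).** Fix a pair $(A,B)$ and $0<\gamma<1$.

- *Design I* pays reward $1$ on $B^+=B\cup\mathrm{Abs}((A\cup B)^c)$ and $0$ elsewhere. It discounts every step by $\gamma$. Put $C=1/(1-\gamma)$.
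- *Design II* pays $r_B>0$ on $B$, $-r_A<0$ on $A$, and $0$ elsewhere. It discounts by $\gamma$ on $A\cup B$ and by $1$ elsewhere. Put $C=r_B/(1-\gamma)$.

Let $V(x)$ be the expected discounted return from $x$. A design *certifies* a DSA if $C-V$ is a Streett supermartingale on some invariant, for each pair.

**Definition 5 (Bounded pair).** For a pair $(A,B)$, let
$$K_t=\bigl|\{j\ge t: Q_j\in A\text{ and }Q_t,\dots,Q_j\notin B\}\bigr|.$$
The pair is *$H$-bounded* if $\mathbb E[K_t\mid\mathcal F_t]\le H$ almost surely for all $t$. A DSA is *bounded* if all its pairs are $H$-bounded for some finite $H$.

With $h(x)=\mathbb E_x[K_0]$, the Markov property gives $\mathbb E[K_t\mid\mathcal F_t]=h(X_t)$. So a pair is $H$-bounded exactly when $h\le H$ on some invariant, which can be taken to be $\mathrm{Abs}(\{h\le H\})$. This is the recurrence hypothesis of [2, Theorem 2].

**Definition 6 (Finite MDP).** A *finite MDP* $\mathcal N=(U,U^{\mathrm{in}},\Delta,\ell)$ has a finite state set $U$, initial states $U^{\mathrm{in}}\subseteq U$, a labelling $\ell:U\to\Sigma$, and a nonempty polytope $\Delta(u)$ of distributions on $U$ for each state $u$. An *execution* is a process $(U_t)$ with
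$$\Pr(U_{t+1}\in\cdot\mid U_0,\dots,U_t)\in\Delta(U_t)\quad\text{almost surely.}$$
We write $\mathcal N\models\psi$ if every execution starting in $U^{\mathrm{in}}$ has its trace $\ell(U_0)\ell(U_1)\cdots$ in $\psi$ almost surely.

The vertices of $\Delta(u)$ are the actions, and executions correspond to randomised history-dependent policies. Interval Markov chains are a special case. We use two operations that produce new executions:

- *Restarting* conditions an execution on a history of positive probability and keeps the remainder.
- *Splicing* follows one execution up to a stopping time, and then another from the state reached. It may be repeated infinitely often.

A history $u_0\dots u_t$ *emits* the word $\ell(u_0)\cdots\ell(u_{t-1})$. A state $u$ is *reachable by* a word $x$ if some execution starting in $U^{\mathrm{in}}$ has, with positive probability, a history that emits $x$ and ends in $u$. Splicing gives the following fact.

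> **(★)** If $\mathcal N\models\psi$, the state $u$ is reachable by $x$, and $\xi$ is the trace of an execution from $u$, then $x\xi\in\psi$ almost surely.

**Definition 7 (Abstraction).** A finite MDP $\mathcal N$ is an *abstraction* of $\mathcal M$ if a process $(U_t)$ can be defined jointly with $(S_t)$ so that, almost surely, $U_0\in U^{\mathrm{in}}$, $\ell(U_t)=L(S_t)$, and
$$\Pr(U_{t+1}\in\cdot\mid S_0,U_0,\dots,S_t,U_t)\in\Delta(U_t).\tag{1}$$
The abstraction is *causal* if every $U_t$ is $\mathcal F_t$-measurable. It is a *partition* if $U_t=\alpha(X_t)$ for a measurable map $\alpha$ on the product with some DSA.

Abstractions $\mathcal N_1,\dots,\mathcal N_m$ *prove* $\varphi$ if there are ω-regular $\psi_1,\dots,\psi_m$ with $\mathcal N_j\models\psi_j$ and $\psi_1\cap\dots\cap\psi_m\subseteq\varphi$.

By convexity, the process $(U_t)$ is an execution. Hence the trace of $\mathcal M$ is distributed as the trace of an execution of $\mathcal N$, and such proofs are sound. A general abstraction may carry information about the future of the system.

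We build abstractions as follows. Take a finite-valued process $(U_t)$ that records $L(S_t)$. For each value $u$, take finitely many non-strict linear inequalities that the conditional law in (1) satisfies almost surely on $\{U_t=u\}$, for all $t$. The *induced abstraction* has these components:

- Its states are the values taken with positive probability, and its initial states are those of $U_0$.
- A state $u'$ is a successor of $u$ if $\Pr(U_t=u,U_{t+1}=u')>0$ for some $t$.
- $\Delta(u)$ consists of the distributions on the successors of $u$ that satisfy the inequalities.

Any relation between $U_t$ and $U_{t+1}$ that holds almost surely for all $t$ then holds on every transition of the abstraction.

## 3 Value Functions as Finite Abstractions

The equivalence rests on four lemmas. All lemmas of this paper are proved in Appendix A. The first shows that the recurrence hypothesis of [2, Theorem 2] is necessary, and that its condition on $r_B/r_A$ can be dropped.

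**Lemma 1.** *Fix a pair and any $0<\gamma<1$ and $r_A,r_B>0$. The following are equivalent:*

*(a) the function $C-V$ of Design II is a Streett supermartingale on some invariant;*

*(b) the pair has a bounded Streett supermartingale;*

*(c) the pair is $H$-bounded for some finite $H$.*

Boundedness is defined through the pairs of one automaton, but it passes to every automaton for every weaker specification.

**Lemma 2.** *Let $\mathcal A$ and $\mathcal A'$ be DSAs with state sets $Q$ and $Q'$, and with $\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal A')$. If $\mathcal A$ has $k$ pairs, all $H$-bounded, then every pair of $\mathcal A'$ is $|Q||Q'|(H+1)^k$-bounded.*

The next two lemmas connect boundedness with abstractions.

**Lemma 3.** *If some abstraction of $\mathcal M$ satisfies $\mathcal L(\mathcal A)$, then $\mathcal A$ is bounded.*

**Lemma 4.** *If a pair of $\mathcal A$ is $H$-bounded, then some abstraction with at most $4|\Sigma||Q|(H+1)$ states satisfies the language that $\mathcal A$ accepts with this pair alone.*

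The abstraction of Lemma 4 keeps one bit about the future, which says whether more than $2H$ visits to $A$ will occur before the next visit to $B$. Conditioning on this bit can destroy the bounds of the other pairs. For that reason each pair gets an abstraction of its own.

**Theorem 1.** *For every system $\mathcal M$ and ω-regular $\varphi$, the following are equivalent.*

1. **Some certificate:** *some DSA for $\varphi$ has a bounded Streett supermartingale for each pair.*
2. **Every certificate:** *Design II certifies every DSA for $\varphi$, for all $\gamma$, $r_A$ and $r_B$.*
3. **Few abstractions:** *$\operatorname{ind}(\varphi)$ abstractions of $\mathcal M$ prove $\varphi$.*
4. **Some abstractions:** *finitely many abstractions of $\mathcal M$ prove $\varphi$.*

When these conditions hold, we call $\varphi$ *value-certifiable* on $\mathcal M$. Condition 1 covers both designs of [2], as well as any other design with bounded returns.

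*Proof (Theorem 1).*

*From 1 to 2.* The given DSA is bounded by Lemma 1. By Lemma 2, every DSA for $\varphi$ is bounded. Apply Lemma 1 again.

*From 2 to 3.* Take a DSA for $\varphi$ with $\operatorname{ind}(\varphi)$ pairs. It is bounded by Lemma 1. Lemma 4 gives one abstraction per pair, and the languages of the pairs intersect to $\varphi$.

*From 3 to 4.* This is immediate.

*From 4 to 1.* Choose a DSA for each $\psi_j$. Each is bounded by Lemma 3. Their product, equipped with all their pairs, is bounded and recognises $\bigcap_j\psi_j\subseteq\varphi$. By Lemma 2 any DSA for $\varphi$ is bounded, and Lemma 1 applies. ∎

**Example 1.** Independence of the automaton fails for unbounded Streett supermartingales. We adapt [10, Example 3.8]. A chain on $\mathbb N$ starts at $2$ and moves from $s>0$ to $s-1$. From $0$ it jumps to $2^j$ with probability $2^{-j}$, for $j\ge1$. Only state $2$ is labelled $b$.

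For $d\in\{1,2\}$, consider the DSA for $\mathbf{GF}\,b$ that is in $B$ when the letter read $d$ steps ago was $b$, and in $A$ otherwise. It is in $B$ exactly when $S_t=2-d$. For $d=2$, the function $W(s,q)=s$ is a Streett supermartingale on the reachable states. For $d=1$ there is none: $h=\infty$ at $s=0$, whereas any Streett supermartingale satisfies $h\le W/\varepsilon$, as shown in the proof of Lemma 1. ∎

For Design I, rounding the value function does work, and it works for all pairs at once.

**Theorem 2.** *A single partition proves $\varphi$ on $\mathcal M$ in each of the following cases.*

1. **First design:** *Design I certifies some DSA for $\varphi$.*
2. **Recurrence:** *$\varphi$ is a recurrence property and is value-certifiable on $\mathcal M$.*

*Proof (Theorem 2).*

*Levels.* Assume case 1, and fix a pair with its $V$, $I$ and $\varepsilon$. Outside $B^+$, the Bellman equation reads $V=\gamma PV$, so
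$$PV-V=(1/\gamma-1)V.\tag{2}$$
Put $v=\varepsilon\gamma/(1-\gamma)$ and $\operatorname{lev}(x)=\lfloor 2(V(x)-v)/\varepsilon\rfloor$. There are finitely many levels, because $0\le V\le C$.

By (2), a state $x\notin B^+$ satisfies $PV(x)\ge V(x)+\varepsilon$ if and only if $\operatorname{lev}(x)\ge0$. In particular, all states of $I\cap A$ have nonnegative level. For $x\notin B^+$ of nonnegative level,
$$V(x)+\varepsilon\le PV(x)\le V(x)+\varepsilon/2+C\Pr\nolimits_x\bigl(\operatorname{lev}(X_1)>\operatorname{lev}(x)\bigr).$$
So the level rises with probability at least $p=\varepsilon/(2C)$.

*The partition.* Let $\alpha(x)$ record the label and the automaton state. For each pair, let it also record the level and membership in $\mathrm{Abs}((A\cup B)^c)$. Take the abstraction induced by $\alpha(X_t)$ and the inequalities just derived, for all pairs together.

Fix a pair, and let $D\ge0$ be an integer bounding its levels. A nonnegative level cannot rise $D+1$ times in a row. So from any abstract state in $A$, every execution reaches $B^+$ within $D+1$ steps with probability at least $p^{D+1}$. By the conditional Borel–Cantelli lemma, infinitely many visits to $A$ almost surely entail infinitely many visits to $B^+$.

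The flag for $\mathrm{Abs}((A\cup B)^c)$ stays on once set, and it excludes $A$. Hence those visits are to $B$, and the abstraction satisfies the pair.

*Recurrence.* In case 2, take a DSA with the single pair $(Q\setminus B,B)$. It is $H$-bounded for some $H$, by Theorem 1 and Lemma 1. Here $B^+=B$ and $K_0$ is the hitting time of $B$. On $\mathrm{Abs}(\{h\le H\})$, Jensen's inequality gives $V(x)\ge\mathbb E_x[\gamma^{K_0}]\ge\gamma^H$ for Design I. By (2), Design I certifies the DSA, and case 1 applies. ∎

## 4 Separating Value Functions from Abstractions

We now show that the bound in Theorem 1 and the recurrence assumption in Theorem 2 are sharp for every specification.

For a finite interval $\Lambda$ of integers, let $\mathrm{Par}(\Lambda)$ be the set of words in $\Lambda^\omega$ whose largest infinitely repeated letter is even. We say that $\varphi$ *embeds* $\mathrm{Par}(\Lambda)$ if there are a word $w\in\Sigma^*$ and a substitution $\kappa$, sending the letters of $\Lambda$ to distinct nonempty words of equal length, such that
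$$w\,\kappa(\xi)\in\varphi\iff\xi\in\mathrm{Par}(\Lambda)\qquad\text{for all }\xi\in\Lambda^\omega.$$
We call the words $\kappa(p)$ *blocks*.

**Lemma 5 (after Landweber [11] and Wagner [18]).** *If $\varphi$ is not a recurrence property, it embeds $\mathrm{Par}(\{0,1\})$. If $\operatorname{ind}(\varphi)=k\ge2$, it embeds $\mathrm{Par}(\{1,\dots,2k-1\})$.*

Given an embedding and a random word $\xi\in\Lambda^\omega$, let $\mathcal M_\xi$ be the countable system whose state at time $t$ is the prefix of $w\kappa(\xi)$ of length $t+1$. Each state is labelled by its last letter.

**Lemma 6.** *Suppose that for every odd $p\in\Lambda$, conditionally on any prefix of $\xi$, the expected number of later occurrences of $p$ before the next larger letter is at most a constant $H$. Then $\varphi$ is value-certifiable on $\mathcal M_\xi$.*

**Theorem 3.** *If the ω-regular property $\varphi$ is not a recurrence property, then there is a countable system on which $\varphi$ is value-certifiable but is not proved by any finite family of causal abstractions.*

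By Theorem 2, Design I fails on this system for every choice of automaton.

*Proof (Theorem 3).* Embed $\mathrm{Par}(\{0,1\})$. Let the letters of $\xi$ be independent, with $\Pr(\xi_c=1)=2^{-c}$ for $c\ge1$. Lemma 6 applies with $H=1$.

Suppose that causal abstractions $\mathcal N_j\models\psi_j$ prove $\varphi$ on $\mathcal M_\xi$. The tuple of their states is a function of $S_t$. Let $Y$ be the finite set of tuples that occur with positive probability at the start of a block. For each $y\in Y$, fix a system state $s_y$ at the start of a block at which the tuple is $y$.

Run the system from $s_y$ for two blocks. This ends at a tuple in $Y$, and the second block is $\kappa(1)$ with positive probability.

Now follow the system along $w$, and then chain these finitely many pieces, always using the piece of the current tuple. By (1), each coordinate of the resulting process is an execution of its abstraction. The common trace therefore lies in every $\psi_j$ almost surely. But it almost surely has infinitely many blocks $\kappa(1)$, so it lies outside $\varphi$. This is a contradiction. ∎

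Information about the future overcomes this obstacle for one pair. The next example shows why it fails for two.

**Example 2 (A watchdog).** A system tosses a fair coin repeatedly, emitting $b$ on heads and a blank on tails. Stage $c=1,2,\dots$ lasts until it contains $c$ consecutive tails. If the stage takes more than $2^{2c+1}$ tosses, the system emits an alarm $a$ after it.

Stage $c$ has expected length below $2^{c+1}$, so it raises an alarm with probability at most $2^{-c}$. The expected wait for $b$ and the expected number of future alarms are thus uniformly bounded. Hence $\mathbf{GF}\,b\wedge\mathbf{FG}\,\neg a$ is value-certifiable, and each conjunct is proved by one abstraction.

Suppose that an abstraction with $n$ states satisfies $\mathbf{GF}\,b$. The set of states from which some execution almost surely emits $r$ blanks decreases with $r$, and it stabilises by $r=n$. So no reachable state can almost surely emit $n$ blanks, since it could then emit blanks forever.

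Given any abstract history at the start of a stage $c\ge n$, the length of that stage is therefore unbounded. Otherwise, at the latest possible start of its final run of tails, $c$ blanks would follow almost surely. Thus every abstract state that can start such a stage has an execution through the stage that raises an alarm with positive probability. Splicing these executions, one for each state, gives infinitely many alarms. So no single abstraction proves the conjunction. ∎

To defeat several abstractions we must also control the intermediate properties $\psi_j$, which need not resemble Streett pairs. We use random words whose lengths vary but which a given finite automaton cannot tell apart.

Fix $k\ge2$ and $\Lambda=\{1,\dots,2k-1\}$, and write $a_i=2i-1$ and $b_i=2i$.

**Definition 8 (Gadgets).** For a parameter $n\ge2$, let $G_0$ be the empty word and define random finite words
$$
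\begin{aligned}
E_i&=G_{i-1}\,G_{i-1}\,a_i &&(1\le i\le k),\\
T_{i,1}&=E_i,\qquad T_{i,r+1}=(T_{i,r}\,b_i)^{nJ}\,T_{i,r}\,E_i &&(1\le i<k,\ 1\le r<n),\\
G_i&=(T_{i,n}\,b_i)^n &&(1\le i<k).
\end{aligned}
$$
Every occurrence, including those inside a power, is an independent copy. Each $J$ is independent, with $\Pr(J=j)=2^{-j}$ for $j\ge1$. We write $[E_i]$, $[T_{i,r}]$ and $[G_i]$ for the supports.

For $2\le i\le k$, choose numbers $R_c$ with $\Pr(|G_{i-1}|>R_c)\le2^{-c}$ for $c\ge1$. The *watchdog* $\Xi_{n,i}$ is an infinite concatenation of independent copies of $G_{i-1}$. The letter $a_i$ is inserted after the $c$-th copy exactly when that copy is longer than $R_c$.

**Definition 9 (The separating word).** A *lead-in* is a word over $\Lambda$ that begins with $a_1$ and does not end with $b_1$. Consider all triples $\theta=(n,i,x)$ with $n\ge2$, $2\le i\le k$ and $x$ a lead-in. Assign them distinct positive integers $\lambda(\theta)$ such that $n$ divides $\lambda(\theta)$.

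To generate $\xi$, draw $\theta$ from a distribution of full support and output
$$b_1^{\lambda(\theta)}\;x\;\Xi_{n,i},$$
with one modification. Before each letter of $x$, toss a fair coin, and on tails replace the whole remainder by $b_1^\omega$.

The prefix $b_1^{\lambda(\theta)}x$ has positive probability. It identifies $\theta$ and shows that no replacement occurred. Conditionally on it, the rest of $\xi$ is distributed as $\Xi_{n,i}$.

**Lemma 7.**

*(a) For $i\ge1$, the sets $[E_i]$, $[T_{i,r}]$ and $[G_i]$ are prefix-free. The largest letter of each word in $[E_i]$ is $a_i$.*

*(b) The word $\xi$ satisfies the hypothesis of Lemma 6 with $H=3$.*

*(c) Let $\eta$ be a morphism from $\Lambda^*$ to a finite monoid in which every $n$-th power is idempotent. Then $\eta$ takes a single value $e_i$ on $[E_i]$ and a single value $g_i$ on $[G_i]$, with $g_i^2=g_i$ and $e_i=g_{i-1}\eta(a_i)$. There is also an element $f_i$ such that each word of $[T_{i,n}]$ factors as $y'y''$, where $y'$ ends in $b_i$, $\eta(y')=f_i$ and $y''\in[E_i]^n$.*

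For the next two lemmas, let $\varphi$ embed $\mathrm{Par}(\Lambda)$, and suppose that $\mathcal N_j\models\psi_j$, for $1\le j\le m$, prove $\varphi$ on $\mathcal M_\xi$. We read everything through the embedding:

- Emitting $x\in\Lambda^*$ means emitting $\kappa(x)$.
- Being reachable by $x$ means being reachable by $w\kappa(x)$.
- $\psi_j$ stands for the ω-regular language $\{\zeta\in\Lambda^\omega:w\kappa(\zeta)\in\psi_j\}$.

Thus $\bigcap_j\psi_j\subseteq\mathrm{Par}(\Lambda)$.

Take a DSA for each $\psi_j$. Let $\eta(x)$ record, for every state of these automata, the state reached on reading $x$ and the set of states entered on the way. This defines a morphism to a finite monoid. Membership in $\psi_j$ of an infinite concatenation of nonempty words depends only on their images under $\eta$. So the statement $ze_i^\omega\in\psi_j$ is meaningful for $z\in\eta(\Lambda^*)$.

Fix $n\ge2$ such that all $n$-th powers in the monoid are idempotent and every $\mathcal N_j$ has at most $n$ states.

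**Definition 10 (Forcing).** Let $\mathcal K\subseteq\Lambda^+$ be prefix-free. A state *forces* $\mathcal K$ if, for some *finite* subset of $\mathcal K$, some execution from that state almost surely begins by emitting a word of the subset. An abstraction *forces $\mathcal K$ at $z$* if some state reachable by a word of image $z$ forces $\mathcal K$.

Call $z$ *admissible* if $z=\eta(b_1^nx)$ for a lead-in $x$. For $i\ge2$, put
$$\mathrm{Ctx}_i(z)=\{\,ze_i^r,\ ze_i^rg_{i-1}\ :\ r\ge0\,\}.$$

An abstraction that excludes the violating word at level $i$ must be able to cut the watchdog short somewhere.

**Lemma 8.** *Let $i\ge2$ and let $z$ be admissible. If $ze_i^\omega\notin\psi_j$, then $\mathcal N_j$ forces $[G_{i-1}]$ at some element of $\mathrm{Ctx}_i(z)$.*

This ability makes the abstraction useless at all lower levels.

**Lemma 9.**

*(a) If $1\le i<k$ and $\mathcal N_j$ forces $[G_i]$ at $z$, then it forces $[E_i]^n$ at $zf_i$.*

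*(b) If $\mathcal N_j$ forces $[E_i]^n$ at $z$, then $ze_i^\omega\in\psi_j$. If moreover $i\ge2$, it forces $[G_{i-1}]$ at every element of $\mathrm{Ctx}_i(z)$.*

**Theorem 4.** *Let $\varphi$ be ω-regular with $\operatorname{ind}(\varphi)=k\ge2$. There is a countable system with the following properties.*

1. **Certificate:** *$\varphi$ is value-certifiable.*
2. **Lower bound:** *every family of abstractions that proves $\varphi$ has at least $k$ members.*

*The lower bound holds even if "abstraction" only means a finite MDP in which some execution from the initial states has the trace distribution of the system.*

*Proof (Theorem 4).* Take the embedding of Lemma 5, and the system $\mathcal M_\xi$ for the word of Definition 9.

*Certificate.* Apply Lemmas 7(b) and 6.

*Lower bound.* Let $\mathcal N_1,\dots,\mathcal N_m$ prove $\varphi$, with $\eta$ and $n$ as above. For $i=k,k-1,\dots,1$, we construct an element $z_i$ and a set $\mathcal J_i$ of $k-i$ indices such that

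- $z_i$ is admissible if $i\ge2$, and
- $\mathcal N_j$ forces $[E_i]^n$ at $z_i$ for every $j\in\mathcal J_i$.

Start with $z_k=\eta(b_1^na_1)$ and $\mathcal J_k=\emptyset$.

Given $z_i$ and $\mathcal J_i$, choose a word $x$ of image $z_i$ and a word $y\in[E_i]$. The largest letter of $y$ is odd, so $xy^\omega\notin\mathrm{Par}(\Lambda)$. Hence $z_ie_i^\omega\notin\psi_{j^*}$ for some $j^*$. By Lemma 9(b), $j^*\notin\mathcal J_i$. If $i=1$, we have found $k$ distinct indices and are done.

If $i\ge2$, Lemma 8 gives $z'\in\mathrm{Ctx}_i(z_i)$ at which $\mathcal N_{j^*}$ forces $[G_{i-1}]$. By Lemma 9(b), every abstraction indexed by $\mathcal J_i$ forces $[G_{i-1}]$ at the same $z'$. Put
$$\mathcal J_{i-1}=\mathcal J_i\cup\{j^*\},\qquad z_{i-1}=z'f_{i-1}.$$
Lemma 9(a) gives the forcing property. The element $z_{i-1}$ is $z_i$ times the image of a word ending in $b_{i-1}$, so it is admissible when $i-1\ge2$.

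The relation between an abstraction and the system enters only in Lemma 8, whose proof uses only the trace distribution. ∎

Together, the four theorems recover the upper levels of the Manna–Pnueli hierarchy [13].

**Corollary 1.** *Let $\varphi$ be ω-regular and $m\ge1$.*

1. *Value-certifiability of $\varphi$ coincides on all systems with provability by a partition if and only if $\varphi$ is a recurrence property.*
2. *It coincides on all systems with provability by $m$ abstractions if and only if $\operatorname{ind}(\varphi)\le m$.*

## 5 Related Work

*Supermartingales for ω-regular properties.* Streett supermartingales were introduced in [4]. The form used here and in [2] is the generalised one of Kura and Unno [10]. They prove that, for a fixed pair, such a supermartingale exists exactly when $h$ is finite. The equivalence of (b) and (c) in Lemma 1 is the uniform version of their result. The implication from (c) to (a) is [2, Theorem 2] without its condition on the rewards, and it borrows the use of Jensen's inequality from there. Complete proof rules for countable chains appear in [3]. These works measure certificates against properties of the chain or against other certificates. We know of no earlier exact comparison with finite abstractions for ω-regular properties.

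*Finite abstractions of stochastic systems.* The closest work in aim is that of Laurenti and Lahijanian [12]. They present barrier functions and finite abstractions as two approximations of one dynamic programme for finite-horizon safety. Meng and Liu [14] prove completeness of interval abstractions up to perturbations of the dynamics. Bertrand et al. [6] give conditions under which almost-sure properties transfer from an abstract Markov chain. These abstractions are built from partitions. Theorem 4 covers all finite MDPs related to the system by Segala's trace-distribution inclusion [17].

*Abstraction and liveness without probability.* Finite abstractions are incomplete for liveness, and fairness constraints restore completeness [7,9]. Boundedness of a pair is a probabilistic relative of finitary fairness [5]. Three of our tools come from this literature. The bit in Lemma 4 is a prophecy variable [1]. The recursion behind Lemma 2 follows the Streett emptiness test of Emerson and Lei [8]. Idempotent powers are a standard way to hide repetition from an automaton [15].

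## 6 Towards Choosing Between Certificates and Abstractions

Value-function certificates prove exactly what can be proved by splitting a specification into ω-regular parts and abstracting separately for each part. The Streett index is the number of parts needed.

*On the two reward designs.* Design II is complete among bounded Streett supermartingales. If its exact value function fails on every invariant, no other automaton, discount factor or bounded-return design will succeed. Design I never goes beyond a finite partition.

*On abstraction refinement.* A procedure that refines one finite MDP until it satisfies the whole specification cannot succeed on Example 2, although each conjunct has a finite proof. From index two onwards, splitting the specification increases what can be proved.

*Scope and an open question.* Our results concern the existence of proofs and do not bound the cost of finding them. Abstractions move in lockstep with the system and carry no fairness constraints. The proof of Theorem 4 uses the regularity of the intermediate properties $\psi_j$. We do not know whether the lower bound persists for $k\ge3$ when they may be arbitrary Borel sets.

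## A Proofs

*Proof (Lemma 1).* We have $-r_A/(1-\gamma)\le V\le C$. So $C-V$ is nonnegative and bounded, and (a) implies (b).

Let $W$ be any Streett supermartingale on $I$, and let $\tau$ be the hitting time of $B$. From any $x\in I$, the process
$$W(X_{t\wedge\tau})+\varepsilon\,|\{j<t\wedge\tau:X_j\in A\}|$$
is a nonnegative supermartingale. Monotone convergence gives $h\le W/\varepsilon$ on $I$. Hence (b) implies (c).

Assume (c), and put $I=\mathrm{Abs}(\{h\le H\})$. Let $\rho_0,\rho_1,\dots$ be the rewards at the successive visits to $A\cup B$, padded with zeros if there are finitely many visits. The return is $\sum_j\gamma^j\rho_j$.

From $x\in I$, the count $K_0$ is almost surely finite and $\rho_{K_0}\ge0$. Also $\rho_j\ge-r_A$ for every $j$. By Jensen's inequality,
$$V(x)+\frac{r_A}{1-\gamma}=\mathbb E_x\Bigl[\sum_j\gamma^j(\rho_j+r_A)\Bigr]\ge r_A\,\mathbb E_x[\gamma^{K_0}]\ge r_A\gamma^H .$$
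On $I\cap A$, the Bellman equation is $V=-r_A+\gamma PV$. Since $I$ is absorbing,
$$PV-V=r_A+(1-\gamma)PV\ge(1-\gamma)r_A\gamma^H>0.$$
Outside $A\cup B$, the Bellman equation gives $PV=V$. This proves (a). ∎

*Proof (Lemma 2).* Let $\bar Q$ be the set of reachable states of the product of the two automata, viewed as a graph. Let $\bar Q_t$ be its run on the trace. Fix a pair $(A',B')$ of $\mathcal A'$, and let $(A_i,B_i)$ be the pairs of $\mathcal A$.

For $D\subseteq\bar Q\setminus B'$, let $d(D)$ be the number of indices $i$ such that $D$ meets $A_i$, and put
$$K^D_t=|\{j\ge t:\bar Q_j\in A'\text{ and }\bar Q_t,\dots,\bar Q_j\in D\}|.$$
We prove by induction on $|D|$ that
$$\mathbb E[K^D_t\mid\mathcal F_t]\le|D|\,(H+1)^{d(D)}\quad\text{for all }t.\tag{3}$$
The case $D=\bar Q\setminus B'$ gives the lemma. A bound of this form extends to stopping times, on the event that they are finite.

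If $D$ misses $A'$, then $K_t^D=0$. If $D$ is a single vertex without a self-loop, then $K_t^D\le1$.

Suppose that $D$ has several strongly connected components $D_1,\dots,D_l$. While the run stays in $D$, it cannot return to a component that it has left. So $K_t^D\le\sum_j\mathbf 1_{\{\tau_j<\infty\}}K_{\tau_j}^{D_j}$, where $\tau_j$ is the first time from $t$ on at which the run is in $D_j$. Summing the inductive bounds gives (3).

In the remaining case, $D$ meets $A'$ and is the set of states visited infinitely often on some word. That word is rejected by $\mathcal A'$, and hence by $\mathcal A$. So for some $i$, the set $D$ meets $A_i$ and misses $B_i$.

Let $\sigma_1<\dots<\sigma_\nu$ be the times from $t$ on at which the run visits $A_i$ before leaving $D$. Since $D$ misses $B_i$, we have $\mathbb E[\nu\mid\mathcal F_t]\le H$. With $D'=D\setminus A_i$,
$$K_t^D\le\nu+K_t^{D'}+\sum_{j\ge1}\mathbf 1_{\{j\le\nu\}}K^{D'}_{\sigma_j+1}.$$
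The event $\{j\le\nu\}$ is known at time $\sigma_j$. Therefore
$$\mathbb E[K_t^D\mid\mathcal F_t]\le H+(1+H)(|D|-1)(H+1)^{d(D)-1}\le|D|(H+1)^{d(D)}.\qquad∎$$

*Proof (Lemma 3).* Let $\mathcal N$ be the abstraction, and fix a pair. Consider the reachable part of the finite product of $\mathcal N$ and $\mathcal A$. By (★), $K_0$ is almost surely finite from each of its states, under every policy.

Make the states in $B$ absorbing, which does not change $K_0$. Each deterministic memoryless policy gives a finite Markov chain in which all states in $A$ are transient, so $K_0$ has finite expectation. Let $H$ be the maximum of these expectations over the finitely many such policies and starting states.

A finite discounted MDP has a deterministic memoryless policy that is optimal among all policies [16, Chapter 6]. So under any policy and any discount factor below $1$, the discounted number of visits to $A$ has expectation at most $H$. Letting the discount factor tend to $1$ gives $\mathbb E[K_0]\le H$ under every policy.

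Suppose that $F=\{h(X_t)>H\}$ has positive probability. Condition on $F$ and on the values of $U_0,\dots,U_t$. By (1) and convexity, $(U_{t+j})_{j\ge0}$ is still an execution, and $(U_t,Q_t)$ is a reachable product state. Thus $\mathbb E[K_t\mid F]\le H$. But $F\in\mathcal F_t$, so $\mathbb E[K_t\mid F]=\mathbb E[h(X_t)\mid F]>H$. This is a contradiction. ∎

*Proof (Lemma 4).* Put $n=\lfloor2H\rfloor+1$. Cut time into consecutive epochs. An epoch ends at its first visit to $B$ or at its $n$-th visit to $A$, whichever comes first. In the second case it *overflows*. The last epoch may be infinite.

Let $c_t\in\{0,\dots,n\}$ count the visits to $A$ in the current epoch, up to and including time $t$. Let $o_t=1$ if the current epoch eventually overflows, and $o_t=0$ otherwise. Put
$$U_t=(L(S_t),Q_t,c_t,o_t).$$
This process takes at most $2|\Sigma||Q|(n+1)\le4|\Sigma||Q|(H+1)$ values.

On the event $\{c_t=n\}\in\mathcal F_t$, all epochs begun so far have ended. So on this event $U_0,\dots,U_t$ are functions of $S_0,\dots,S_t$, and Markov's inequality gives
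$$\Pr(o_{t+1}=1\mid S_0,U_0,\dots,S_t,U_t)=\Pr(K_{t+1}\ge n\mid\mathcal F_t)\le H/n\le\tfrac12 .$$

Take the abstraction induced by $(U_t)$ and this inequality. Along each of its paths, the automaton state and the counter follow their update rules. The bit $o$ is constant within an epoch, and it equals $1$ at an overflow.

A path that violates the pair has infinitely many epochs, of which all but finitely many overflow. From some point on, every overflow is then followed by $o=1$. Each of these events has conditional probability at most $1/2$. So violating paths have probability zero in every execution. ∎

*Proof (Lemma 5).* Fix a deterministic automaton for $\varphi$. A *loop* is the set of states visited infinitely often by some run. We use two classical results.

- Landweber [11]: $\varphi$ is a recurrence property if and only if no accepting loop is contained in a rejecting loop.
- Wagner [18], in the form dual to the Rabin index: for $m\ge1$, a DSA with $m$ pairs recognises $\varphi$ if and only if there is no chain of loops $D_1\subset\dots\subset D_{2m+1}$ in which exactly the even-numbered loops are accepting.

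Taking $m=k-1$ in the second result, in both cases of the lemma we obtain an increasing chain $(D_p)_{p\in\Lambda}$ in which $D_p$ is accepting exactly when $p$ is even.

Choose a state $q$ in the smallest loop and a word $w$ leading to it. Let $\kappa(p)$ label a closed walk from $q$ that visits exactly the states of $D_p$. Replace these words by powers to make their lengths equal. They are distinct, because they visit different sets. The run on $w\kappa(\xi)$ visits infinitely often exactly the states of $D_p$, where $p=\limsup\xi$. ∎

*Proof (Lemma 6).* Consider the DSA that checks the prefix $w$ and then decodes blocks, moving to a sink on malformed input. Give it the pair $(\{\mathrm{sink}\},\emptyset)$. For each odd $p$, add a pair in which $A$ marks the completion of a block $\kappa(p)$, and $B$ marks the completion of the block of a larger letter. This DSA recognises $w\kappa(\mathrm{Par}(\Lambda))\subseteq\varphi$.

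The system never reaches the sink. The letters of $\xi$ whose blocks have begun by time $t$ determine $S_0,\dots,S_t$, and at most two of them contribute to $K_t$. So every pair is $(H+2)$-bounded. Apply Lemmas 2 and 1. ∎

*Proof (Lemma 7).* Generate the gadgets from left to right, and sample $J$ lazily. After the $(nj+1)$-th copy of $T_{i,r}$, for $j=1,2,\dots$, a fair coin chooses between $b_i$ and the final $E_i$.

(a) Every $E_i$ begins with $a_1$, so the next letter reveals the outcome of each coin. The output so far therefore determines the state of the generator, including whether it has finished. This gives prefix-freeness. By induction, $G_i$ uses only letters up to $b_i$, so the largest letter of $E_i$ is $a_i$.

(b) Condition on a prefix of $\xi$ that ends in $a_l$. This prefix determines $\theta=(n,i,x)$. Unless this $a_l$ is the last letter of $x$, we claim that with probability at least $1/2$ no further $a_l$ occurs before a larger letter. There are three cases.

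- The letter lies in $x$. The next coin then produces $b_1^\omega$ with probability $1/2$.
- The letter lies in a copy of $G_{i-1}$. It then ends a copy of $E_l$, which ends a copy of some $T_{l,r}$. Every such copy is followed either by $b_l$ or by a coin that yields $b_l$ with probability $1/2$.
- The letter is an $a_i$ inserted after the $c$-th copy. Another insertion has probability at most $\sum_{c'>c}2^{-c'}\le1/2$.

So from any prefix, the occurrences of $a_l$ before the next larger letter, not counting the last letter of $x$, have expected number at most $2$. That letter adds at most $1$.

(c) Use induction along Definition 8. If $\eta$ takes the single value $t$ on $[T_{i,r}]$, then $(T_{i,r}b_i)^{nJ}$ has image $(t\,\eta(b_i))^n$ for every $J\ge1$. So $\eta$ is constant on all the supports. For $i\ge1$ the element $g_i$ is an $n$-th power, and $g_0$ is the identity. Hence each $g_i$ is idempotent, and $e_i=g_{i-1}\eta(a_i)$.

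Unfolding the last copy of $T_{i,r}$ repeatedly gives
$$T_{i,n}=(T_{i,n-1}b_i)^{nJ_{n-1}}\cdots(T_{i,1}b_i)^{nJ_1}\,E_i^{\,n}.$$
The part before $E_i^{\,n}$ ends in $b_i$ and has a constant image $f_i$. ∎

*Proof (Lemma 8).* Write $z=\eta(b_1^nx)$, and let $\theta=(n,i,x)$. Since $n$ divides $\lambda(\theta)$, the word $b_1^{\lambda(\theta)}x$ has image $z$. Take an execution of $\mathcal N_j$ with the trace distribution of $\mathcal M_\xi$, and condition on its emitting this prefix. The rest of its trace is distributed as $\Xi_{n,i}$.

By Lemma 7(a), the letters emitted so far determine when a new copy of $G_{i-1}$ starts. Let $Y$ be the set of states that occur with positive probability at such a start. For each $u\in Y$, fix a history of positive probability that ends in $u$ at the start of a copy, say the $c(u)$-th. By Lemma 7(c), the word that this history emits has its image in $\mathrm{Ctx}_i(z)$.

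Restart the execution at this history. Almost surely it emits some $y\in[G_{i-1}]$, then emits $a_i$ exactly if $|y|>R_{c(u)}$, and is then in $Y$. Call this part of the execution the *piece* of $u$.

If some piece has $|y|\le R_{c(u)}$ almost surely, then $u$ forces $[G_{i-1}]$, and we are done.

Otherwise, each of the finitely many pieces emits $a_i$ with positive probability. Splice them, beginning at a state that occurs at the start of the first copy. The resulting trace lies almost surely in $([G_{i-1}]^+a_i)^\omega$. Every word of $[G_{i-1}]^+a_i$ has image $e_i$. By (★) we get $ze_i^\omega\in\psi_j$, contrary to the hypothesis. ∎

*Proof (Lemma 9).* Let $U$ be the state set of $\mathcal N_j$. For prefix-free $\mathcal K$ and $Y\subseteq U$, let $\langle\mathcal K\rangle Y$ be the set of states from which some execution almost surely emits a word of some fixed finite subset of $\mathcal K$ and is then in $Y$. A state forces $\mathcal K$ exactly when it lies in $\langle\mathcal K\rangle U$.

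The operator $\langle\mathcal K\rangle$ is monotone, and
$$\langle\mathcal K\mathcal K'\rangle Y=\langle\mathcal K\rangle\langle\mathcal K'\rangle Y.\tag{4}$$
The inclusion from left to right follows by restarting after the first factor. The converse follows by splicing, where finiteness of $U$ keeps the set of emitted words finite.

(a) Let $u$ be reachable by a word of image $z$ and force $[G_i]$. By (4), it forces $[T_{i,n}]$. Fix a witnessing execution. Among the finitely many words of $[T_{i,n}]$ that it emits with positive probability, choose one whose factorisation $y'y''$ from Lemma 7(c) has $|y'|$ maximal. In each such factorisation, the first factor ends at the last $b_i$ of the word, because words of $[E_i]$ contain no $b_i$.

Restart at a history of positive probability that emits $y'$. Let $\tilde y\in[T_{i,n}]$ be any word emitted with positive probability given this history. By prefix-freeness, $\tilde y$ is not a prefix of $y'$, so it extends $y'$. Its last $b_i$ is thus at position at least $|y'|$, and by maximality it is exactly there. Hence $\tilde y\in y'[E_i]^n$.

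The last state of the history therefore forces $[E_i]^n$, and it is reachable by a word of image $zf_i$.

(b) Put $Y_0=U$ and $Y_{r+1}=\langle[E_i]\rangle Y_r$. By monotonicity this sequence decreases, and it is constant once two consecutive terms agree. Since $|U|\le n$, we have $Y_n=\langle[E_i]\rangle Y_n$.

By (4), some state of $Y_n$ is reachable by a word of image $z$. Splicing gives an execution from that state which emits words of $[E_i]$ forever, and is in $Y_n$ after each of them. By (★), $ze_i^\omega\in\psi_j$.

The same execution shows that, for every $r\ge0$, some state of $Y_n$ is reachable by a word of image $ze_i^r$. For $i\ge2$, equation (4) and the definition of $E_i$ give
$$Y_n\subseteq\langle[G_{i-1}]\rangle\langle[G_{i-1}]\rangle U.$$
So that state forces $[G_{i-1}]$. It also leads, by a word of image $g_{i-1}$, to another state that forces $[G_{i-1}]$. This covers every element of $\mathrm{Ctx}_i(z)$. ∎
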